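# How Stable Is the Perturbed Leader? Sharp Dimension Dependence for Projection-Free Learning with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free algorithms for delayed feedback rely on the stability of Follow the Perturbed Leader (FTPL): a few missing gradients should barely move its mean prediction. For noise drawn from the cube $[0,1]^m$, Nguyen, Thang and Trystram take the Euclidean stability constant to be $1$, whereas the standard argument gives only $O(\sqrt m)$. We prove that it is $\Theta(\sqrt{\log m})$. More generally, for i.i.d. noise with any log-concave density, we determine it up to universal factors by a one-dimensional integral. It follows that delayed Meta-Frank-Wolfe with cube noise has regret $O((m\log m)^{1/4}\sqrt B)$, where $B$ is the total delay, for one agent and over a network. No choice of learning rate improves this order.

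**Keywords:** Online Learning · Delayed Feedback · Follow the Perturbed Leader · Randomized Smoothing

## 1 Introduction

A device that cannot afford projections can still learn online by solving linear problems. The usual tool is FTPL [11], which minimizes the past linear losses plus a random one. Nguyen, Thang and Trystram [13] combine copies of FTPL into two algorithms for delayed feedback, DeLMFW and De2MFW. Their analysis charges each missing gradient for the displacement of the mean prediction that it causes.

How large can this displacement be? With learning rate $\zeta$, gradients of norm at most $G$ and a set of diameter $D$, Lemma 2 of [13] charges $\zeta DG$. Its proof bounds the displacement by the $L^1$ distance between the noise density and a translate. However, for the cube and a small translation $\delta$, this distance is
$$2\Big(1-\prod_i(1-|\delta_i|)\Big)\approx2\|\delta\|_1,$$
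which can be $2\sqrt m\,\|\delta\|_2$. We ask whether any constraint set can make the leader lose this factor $\sqrt m$, and which feature of the noise decides the answer.

**Model.** Let $\mathcal K\subset\mathbb R^m$ be compact and convex, with $m\ge2$. In round $t\le T$, each of $n$ agents plays $x_t^i\in\mathcal K$. Agent $i$ receives gradients of its local loss $f^i_t$ at the end of round $t+d^i_t-1$, where $d^i_t\ge1$. Losses and delays are fixed in advance. With $\bar f_t=\frac1n\sum_if^i_t$, set
$$\mathcal R^i_T=\sum_t\bar f_t(x^i_t)-\min_{x\in\mathcal K}\sum_t\bar f_t(x),\qquad B=\frac1n\sum_{i,t}d^i_t.$$
The centralized case is $n=1$, where we drop the superscript.

The noise $z\in\mathbb R^m$ has i.i.d. coordinates with density $p$. The *mean leader* and the *stability constant* are
$$\bar v(\theta)=\mathbb E\operatorname*{arg\,min}_{v\in\mathcal K}\langle\theta+z,v\rangle,\qquad
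\Lambda_m(p)=\sup_{\mathcal K}\ \sup_{\theta\ne\theta'}\frac{\|\bar v(\theta)-\bar v(\theta')\|}{\operatorname{diam}(\mathcal K)\,\|\theta-\theta'\|}.$$
The minimizer is almost surely unique. Unmarked norms are Euclidean.

### 1.1 Our contribution

- **A formula for stability.** For every log-concave $p$ with distribution function $F$,
$$\Lambda_m(p)^2\asymp\int\frac{p(x)^3}{F(x)(1-F(x))+1/m}\,dx,$$
with universal constants (Theorem 1). For the cube, $\Lambda_m=\Theta(\sqrt{\log m})$.
- **The cube is the worst case.** The bound $O(\sqrt{\log m})$ holds for all independent noise whose densities have total variation $O(1)$. It applies to the smoothing of any Lipschitz function, convex or not (Corollary 1).
- **Tight regret.** For each log-concave $p$, we determine the dimension dependence of DeLMFW and De2MFW (Theorems 2 and 3).

Thus Lemmas 1 and 2 of [13] are false in high dimension, but they can be repaired at a logarithmic cost.

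*Table 1. Stability, and tuned regret in units of $DG\sqrt B$. The regret bounds in [1, 11] are stated without delay and extend by Lemma 3. New results are in bold.*

| Noise | Stability | Regret |
|---|---|---|
| Cube, as asserted in [13] | $1$ | $O(m^{1/4})$ |
| Cube, by comparing densities [11] | $O(\sqrt m)$ | $O(m^{1/2})$ |
| Gaussian [1, 8] | $O(1)$ | $O(m^{1/4})$ |
| **Cube or one-sided exponential** | $\Theta(\sqrt{\log m})$ | $\Theta((m\log m)^{1/4})$ |
| **Any log-concave $p$ with $\mathbb Ez_1^2=1$** | $\Theta(J_m(p))$, see (1) | $\Theta(J_m(p)^{1/2}m^{1/4})$ |

### 1.2 Related Work

**Perturbed leaders and smoothing.** Kalai and Vempala [11] analyze cube noise in the $\ell_1$ norm. In Euclidean terms their bound is $O(DG\sqrt{mT})$. Hazan [9] gives a general bound in terms of the $L^1$ sensitivity of the noise density. The bound $\zeta DG^2T+\sqrt mD/\zeta$, quoted from there in [13, Lemma 1], takes this sensitivity to be $1$ for the cube. We refute that specialization; the general theorem is unaffected.

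Abernethy et al. [1] view the mean leader as the gradient of a smoothed support function, as we do, and obtain $O(DGm^{1/4}\sqrt T)$ for Gaussian noise. Duchi et al. [8] treat Gaussian and ball smoothing in the Euclidean norm, and cube smoothing in $\ell_1$. Yousefian et al. [17] obtain a Euclidean constant of order $\sqrt m$ for cube smoothing of bounded maps. We know of no better valid bound for gradients. When $\mathcal K$ is a segment, our question is the cube slicing problem, and Ball's theorem [3] gives the constant $\sqrt2$. Theorem 1 shows that no dimension-free bound extends to all convex sets.

**Delayed and distributed online optimization.** Comparison with an undelayed learner follows Quanrud and Khashabi [16], and our Frank-Wolfe reductions follow [7, 13]. Qiu et al. [15] use projections to separate the cost of delays from that of the network. The number of linear optimization calls is studied in [2, 10]. We do not try to reduce it.

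## 2 Perturbed Leaders under Delayed Feedback

We state the stability theorem in Section 2.2 and apply it in Sections 2.3 and 2.4. All proofs are in the supplementary material.

### 2.1 Preliminaries

**Assumption 1.** The set $\mathcal K$ has diameter at most $D$.

**Assumption 2.** Each loss is convex, and on $\mathcal K$ its gradient is $\beta$-Lipschitz and has norm at most $G$.

**Noise parameters.** For a log-concave density $p$ and $q\in(0,1)$, define
$$I(q)=p(F^{-1}(q)),\qquad\varphi(q)=\max\{1/m,\min(q,1-q)\},\qquad J_m(p)^2=\int_0^1\frac{I(q)^2}{\varphi(q)}\,dq.\tag1$$
Write $J=J_m(p)$, $P=\sup p$, $\nu=(\mathbb Ez_1^2)^{1/2}$ and $\kappa=\nu J$. The number $\kappa$ does not change when the noise is rescaled. For the cube, $I\equiv1$, so $J$ equals
$$L_m:=\sqrt{2+2\ln(m/2)}.$$

**Oracles.** An FTPL oracle draws $z$ once. It predicts $\arg\min_{v\in\mathcal K}\langle\theta+z,v\rangle$, where $\theta$ is $\zeta$ times the sum of the vectors it has received. Different oracles use independent noise.

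### 2.2 Stability of the Oracle

**Lemma 1.** *Let $z_1,\dots,z_m$ be independent with log-concave densities $p_1,\dots,p_m$. Let $f$ be a smooth function on $\mathbb R^m$ with bounded second derivatives and $\|\nabla f\|\le R$. For every $u\in\mathbb R^m$,*
$$\big|\mathbb E\langle u,\nabla^2f(z)u\rangle\big|\le27R\sum_iJ_m(p_i)\,u_i^2.$$

**Lemma 2.** *Let $p$ be log-concave and $m\ge12$. There are a polytope of diameter at most $1$, a unit vector $u$ and a point $\theta^*$ with $0<\|\theta^*\|\le2\nu m^{3/2}$ such that, for all $\tau\ge0$,*
$$\langle u,\bar v(\theta^*)-\bar v(\theta^*+\tau u)\rangle\ge\frac J{2300}\min\Big\{\tau,\frac1{2P\sqrt m}\Big\}.$$

**Theorem 1.** *For every log-concave density $p$ and every $m\ge2$,*
$$\tfrac1{2300}\,J_m(p)\le\Lambda_m(p)\le27\,J_m(p).$$

**Corollary 1.** *Let $z$ have independent coordinates whose densities, as functions on $\mathbb R$, have total variation at most $V$. For every $R$-Lipschitz $f$, the gradient of $\theta\mapsto\mathbb Ef(\theta+z)$ is $14VL_mR$-Lipschitz.*

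**Discussion.** Comparing densities uses only that the leader is a bounded function of the noise. We also use that it is a gradient. A mixed derivative $\partial_i\partial_jf$ can be integrated by parts in either variable, and we favor the one whose quantile is farther from $0$ and $1$. The logarithm that remains is akin to the one in the planar Brezis–Gallouet inequality [6].

For the lower bound, the leader decides whether to select the $\ell$ smallest noise coordinates, separately for $\ell=1,2,4,\dots$. Scale $\ell$ contributes sensitivity of order $I(\ell/m)$. Different scales are nearly orthogonal, so their contributions add in squares.

### 2.3 Centralized Algorithm

The next lemma converts stability into regret. It allows a loss to arrive in pieces, which is needed over a network.

**Lemma 3.** *Let $g_t=\sum_{j=1}^n\gamma^j_t$, where the vectors $\gamma^j_t$ are fixed and have norm at most $G/n$. If an FTPL oracle receives $\gamma_t^j$ with delay $d^j_t$, its predictions $v_t$ satisfy, for all $x\in\mathcal K$,*
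$$\mathbb E\sum_t\langle g_t,v_t-x\rangle\le\frac{D\nu\sqrt m}\zeta+\Lambda_m(p)\,\zeta DG^2B.$$

**Algorithm 1 (DeLMFW [13]).** Take $K$ oracles, a constant $A\ge2$ and $\eta_k=\min\{1,A/k\}$. In round $t$:

1. Start from a fixed $x_{t,1}\in\mathcal K$. For $k\le K$, set $x_{t,k+1}=(1-\eta_k)x_{t,k}+\eta_kv_{t,k}$, where $v_{t,k}$ is the prediction of oracle $k$.
2. Play $x_t=x_{t,K+1}$.
3. Give oracle $k$ the vector $\sum_{s:\,s+d_s-1=t}\nabla f_s(x_{s,k})$.

**Theorem 2.** *Let $p$ be log-concave, and suppose Assumptions 1 and 2 hold.*

*(a) With $\zeta=\big(\nu\sqrt m/(27JG^2B)\big)^{1/2}$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R_T\le A\beta D^2\,\frac TK+11\,DG\sqrt\kappa\,m^{1/4}\sqrt B.$$

*(b) For $m\ge24$ there is a set $\mathcal K$ of diameter $D$ with the following property. Let all delays equal $d$, and let $T\ge64\kappa dm^{5/2}$. For every $\zeta>0$, $K$ and $A$, some sequence of linear losses gives*
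$$\mathbb E\mathcal R_T\ge c\,DG\sqrt\kappa\,m^{1/4}\sqrt B,$$
*where $c>0$ is universal.*

**Discussion.** For the cube, $\kappa=L_m/\sqrt3$. With $K=\lceil\sqrt T\rceil$, the regret therefore has order $(m\log m)^{1/4}\sqrt B$. The case $d=K=1$ with linear losses is the original algorithm of Kalai and Vempala. Over long horizons, its optimally tuned worst-case regret is
$$\Theta\big(DG\,(m\log m)^{1/4}\sqrt T\big).$$
This is polynomially smaller than $DG\sqrt{mT}$, and it exceeds the Gaussian rate by an unbounded factor. As in [13], the tuning in (a) uses $B$.

### 2.4 Distributed Algorithm

The agents communicate through a symmetric doubly stochastic matrix $W=(w_{ij})$ with $\lambda:=\|W-\mathbf 1\mathbf 1^\top/n\|<1$. We make one change to the algorithm of [13]: an agent with no new feedback still takes part in the gradient exchange.

**Algorithm 2 (De2MFW).** Each agent $i$ holds $K$ oracles. In round $t$:

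1. Start from a fixed $x^i_{t,1}\in\mathcal K$. For $k\le K$, set $x^i_{t,k+1}=(1-\eta_k)\sum_jw_{ij}x^j_{t,k}+\eta_kv^i_{t,k}$.
2. Play $x^i_t=x^i_{t,K+1}$.
3. Let $b^i_{t,k}=\sum_{s:\,s+d^i_s-1=t}\nabla f^i_s(x^i_{s,k})$ and $b^i_{t,0}=y^i_{t,0}=0$. For $k\le K$, give oracle $k$ the vector
$$y^i_{t,k}=\sum_jw_{ij}\big(y^j_{t,k-1}+b^j_{t,k}-b^j_{t,k-1}\big).$$

**Theorem 3.** *Keep the hypotheses and learning rate of Theorem 2(a). There is $C=C(n,\lambda,A)$ such that, if $K\ge C(1+\beta D/G)^2$, every agent satisfies*
$$\mathbb E\mathcal R^i_T\le C(GD+\beta D^2)\frac TK+11\,DG\sqrt\kappa\,m^{1/4}\sqrt B.$$
*The lower bound of Theorem 2(b) holds for Algorithm 2 on every network.*

The network enters only the first term, while the dimension and the delays enter only the second.

## 3 Examples

**Dimension-free noise.** By Theorem 1, a log-concave $p$ has $\sup_m\Lambda_m(p)<\infty$ if and only if $\int p^3/(F(1-F))<\infty$. The Gaussian, Laplace and Gumbel densities qualify. So does the triangular density, although its Fisher information is infinite. Adding two independent cube samples therefore removes the logarithm. The one-sided exponential has $I(q)=1-q$ and $J^2=\ln m+O(1)$, so it behaves like the cube.

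**Independence is needed.** Let $z=(z_0,y)\in\mathbb R\times\mathbb R^{m-1}$ have density proportional to $e^{-z_0}\mathbb 1\{\|y\|\le z_0\}$. Then $z_0$, $\|y\|$ and $z_0-\|y\|$ are Gamma variables of shapes $m$, $m-1$ and $1$. Hence $z/\sqrt m$ is log-concave with identity covariance.

Let $\mathcal K$ be the convex hull of $-e_0$ and the unit ball of the $y$-space. It has diameter $2$. With noise $z/\sqrt m$ and $\theta=-\tau e_0$, $\tau\ge0$, the leader is $-e_0$ with probability $e^{-\tau\sqrt m}$, and otherwise lies in the $y$-space. The stability constant of this noise is thus at least $\sqrt m/2$.

## 4 Concluding Remarks

For i.i.d. log-concave noise, the integral (1) determines both the worst-case stability of FTPL and the dimension dependence of its regret under delay. Our regret lower bound concerns constant learning rates and horizons that are polynomially long in $m$. We have not optimized the constants. We also do not know whether, for convex $f$, Corollary 1 holds with a bound on the densities in place of a bound on their variation.

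## References

1. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
2. V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
3. K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.
4. S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24, 1996.
5. S. Boucheron, M. Thomas. Concentration inequalities for order statistics. *Electron. Commun. Probab.* 17, 2012.
6. H. Brezis, T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.* 4, 1980.
7. L. Chen, C. Harshaw, H. Hassani, A. Karbasi. Projection-free online optimization with stochastic gradient: from convexity to submodularity. *ICML*, 2018.
8. J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
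9. E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.* 2, 2016.
10. E. Hazan, E. Minasyan. Faster projection-free online learning. *COLT*, 2020.
11. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.
12. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30, 2007.
13. T.-A. Nguyen, N. K. Thang, D. Trystram. Handling delayed feedback in distributed online optimization: a projection-free approach. arXiv:2402.02114, 2024.
14. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
15. H. Qiu, M. Zhang, J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.
16. K. Quanrud, D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
17. F. Yousefian, A. Nedić, U. Shanbhag. Distributed adaptive steplength stochastic approximation schemes for Cartesian stochastic variational inequality problems. arXiv:1301.1711, 2013.

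---

# Supplementary Material

We use three standard facts.

**(F1)** Products and linear images of log-concave distributions are log-concave. The distribution function of a log-concave density is log-concave [14].

**(F2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere. It is at least $1/(8\sigma)$ at its mean, and at least $1/(16\sigma)$ within distance $\sigma/9$ of its mean [12, Lemma 5.5 and Theorem 5.14].

**(F3)** The function $I$ is positive and concave on $(0,1)$, since $I'=(\log p)'\circ F^{-1}$ is nonincreasing [4].

Concavity gives
$$|I'(q)|\le\frac{I(q)}{\min(q,1-q)}\ \text{ a.e.},\qquad I(r)\ge I(q)\min\Big\{\frac rq,\frac{1-r}{1-q}\Big\}.\tag2$$
The second inequality implies $\int I^2\ge P^2/3$. Since $\varphi\le1/2$, we get
$$\sqrt{2/3}\,P\le J\le L_mP.\tag3$$
By (F2), it follows that $\kappa\ge1/10$. Below, $c$ denotes positive universal constants that may change between occurrences.

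## A Analysis of the Oracle

### A.1 Proof of Lemma 1

**Claim 1.** *On an open interval, let $w$ be concave with $0\le w\le P$. Let $\psi$ be $C^1$ with $|\psi|\le H$ and $w\psi'$ integrable. Then $|\int w\psi'|\le2PH$.*

*Proof.* Write $\int w\psi'=\int_0^P\big(\int_{\{w>y\}}\psi'\big)dy$. Each set $\{w>y\}$ is an interval, so the inner integral is at most $2H$ in absolute value. ∎

Let $F_i,I_i,J_i,P_i$ be the quantities attached to $p_i$. Put $\varepsilon=1/m$ and $\mathcal E=\sum_iJ_iu_i^2$. Write $z_i=F_i^{-1}(q_i)$, with the $q_i$ independent and uniform on $(0,1)$, and regard $g=\nabla f(z)$ as a function of $(q_1,\dots,q_m)$. Then
$$\|g\|\le R,\qquad\partial_i\partial_jf(z)=I_i(q_i)\,\partial_{q_i}g_j.$$

Define $\varphi_i=\varphi/J_i$ and the weights
$$a_{ij}(q,r)=\frac{\varphi_i(q)}{\varphi_i(q)+\varphi_j(r)}.$$
Since $a_{ij}(q,r)+a_{ji}(r,q)=1$ and the Hessian is symmetric,
$$\langle u,\nabla^2f(z)u\rangle=\sum_iu_i^2I_i(q_i)\partial_{q_i}g_i+2\sum_{i\ne j}u_iu_j\,a_{ij}(q_i,q_j)I_i(q_i)\,\partial_{q_i}g_j.\tag4$$
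We will use that, for $x>0$,
$$\int_0^1\frac{dr}{(x+\varphi_j(r))^2}\le2\int_0^\infty\frac{dr}{(x+r/J_j)^2}=\frac{2J_j}x.\tag5$$

In the second sum of (4), split $I_i=I_i^{\rm b}+I_i^{\rm e}$ into a bulk part and an edge part. The continuous function $I_i^{\rm b}$ equals $I_i$ on $[\varepsilon,1-\varepsilon]$, is linear on the two end intervals, and vanishes at $0$ and $1$. On each end interval, $I_i^{\rm e}$ is concave and $0\le I_i^{\rm e}\le I_i\le P_i$. All resulting integrands are bounded.

*Diagonal terms.* Apply Claim 1 in the variable $q_i$ and use (3). The expectation of the first sum of (4) is at most
$$2R\sum_iP_iu_i^2\le\sqrt6\,R\mathcal E$$
in absolute value.

*Edge terms.* On the end intervals, $a_{ij}(q,r)=a_{ij}(\varepsilon,r)$. The edge contribution is therefore
$$2\sum_iu_i\,\mathbb E\big[I_i^{\rm e}(q_i)\,\partial_{q_i}\psi_i\big],\qquad\psi_i=\sum_{j\ne i}u_j\,a_{ij}(\varepsilon,q_j)\,g_j.$$
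We have $|\psi_i|\le H_i:=R\big(\sum_{j\ne i}u_j^2a_{ij}(\varepsilon,q_j)^2\big)^{1/2}$, and $H_i$ does not depend on $q_i$. By (5) with $x=\varepsilon/J_i$, we have $\mathbb Ea_{ij}(\varepsilon,q_j)^2\le2\varepsilon J_j/J_i$. Hence $\mathbb EH_i\le R\sqrt{2\varepsilon\mathcal E/J_i}$.

Claim 1 on both end intervals bounds the absolute contribution by
$$8\sum_i|u_i|P_i\,\mathbb EH_i\le8\sqrt3\,R\sqrt{\varepsilon\mathcal E}\sum_i|u_i|\sqrt{J_i}\le8\sqrt3\,R\mathcal E.$$
The last step is Cauchy–Schwarz with $\varepsilon m=1$.

*Bulk terms.* Let $h_{ij}(q,r)=\partial_q[I_i^{\rm b}(q)a_{ij}(q,r)]$. The function in brackets is Lipschitz in $q$ and vanishes at $q=0,1$. Thus $\int_0^1h_{ij}(q,r)\,dq=0$. Integrating by parts in $q_i$, the bulk contribution equals
$$-2\,\mathbb E\langle g,Y\rangle,\qquad Y_j=u_j\sum_{i\ne j}u_i\,h_{ij}(q_i,q_j).$$
Given $q_j$, the summands of $Y_j$ are independent and centered. Therefore
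$$\mathbb E\|Y\|^2=\sum_{i\ne j}u_i^2u_j^2\iint h_{ij}^2.\tag6$$

Let $\tilde I_i(q)$ be the value of $I_i$ at the point of $[\varepsilon,1-\varepsilon]$ nearest to $q$. Then $I_i^{\rm b}\le\tilde I_i$, and (2) gives $|(I_i^{\rm b})'|\le\tilde I_i/\varphi$. Together with $|\varphi'|\le1$, this yields
$$|h_{ij}(q,r)|\le\frac{2\tilde I_i(q)}{J_i\,(\varphi_i(q)+\varphi_j(r))}.$$
On each end interval, $\varphi$ is constant and $\int\tilde I_i^2=3\int(I_i^{\rm b})^2\le3\int I_i^2$. So $\int_0^1\tilde I_i^2/\varphi\le3J_i^2$, and (5) gives
$$\iint h_{ij}^2\le\frac{8J_j}{J_i}\int_0^1\frac{\tilde I_i^2}\varphi\le24J_iJ_j.$$
By (6), the bulk contribution is at most $2\sqrt{24}\,R\mathcal E$ in absolute value.

The lemma follows because $\sqrt6+8\sqrt3+2\sqrt{24}<27$. ∎

### A.2 Proof of Lemma 2

Changing the signs of $z$, $\mathcal K$, $\theta^*$ and $u$ preserves the statement and replaces $I(q)$ by $I(1-q)$. We may therefore assume $\int_0^{1/2}I^2/\varphi\ge J^2/2$.

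*Scales.* Let $\ell$ range over the powers of two in $[1,m/4]$. In this proof, put
$$I_\ell=I(\ell/m),\qquad\Gamma^2=\sum_\ell I_\ell^2,\qquad\alpha_\ell=I_\ell/\Gamma.$$
The intervals $[\ell/m,4\ell/m]$ cover $[1/m,1/2]$. On each of them, (2) gives $I(q)\le I_\ell\,qm/\ell$, so the integral of $I^2/q$ there is at most $7.5I_\ell^2$. On $(0,1/m]$, (2) gives $I\le\frac{12}{11}I_1$. Hence $J^2/2\le9\Gamma^2$, and
$$\Gamma\ge J/5.\tag7$$

Let $N=m-1$. Let $S_\ell$ be the sum of the $\ell$ smallest of $z_1,\dots,z_N$, and let $\mu_\ell=\mathbb ES_\ell$.

**Claim 2.** *The variable $S_\ell$ is log-concave, and $\operatorname{Var}S_\ell\le50\,\ell^3/(mI_\ell)^2$.*

*Proof.* The density of the ordered sample $z_{(1)}\le\dots\le z_{(N)}$ is a multiple of $\prod_i p(z_i)$ restricted to a convex cone. So (F1) gives log-concavity.

For the variance, we apply the Efron–Stein inequality to order statistics, as in [5]. It states that $\operatorname{Var}S\le\sum_i\mathbb E(S-S^{(i)})^2$ whenever $S^{(i)}$ is a function of the variables other than $z_i$. Taking for $S^{(i)}$ the sum of the $\ell$ smallest of those variables gives
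$$\operatorname{Var}S_\ell\le\mathbb E\sum_{j\le\ell}(z_{(\ell+1)}-z_{(j)})^2.$$
Given $z_{(\ell+1)}=y$, the smaller values form an ordered sample from $p$ conditioned on $(-\infty,y)$. Log-concavity of $F$ gives $F(y-x)/F(y)\le e^{-xp(y)/F(y)}$ for $x\ge0$. Comparison with an exponential variable yields
$$\operatorname{Var}S_\ell\le2\ell\,\mathbb E\big(U/I(U)\big)^2,\qquad U=F(z_{(\ell+1)})\sim\mathrm{Beta}(\ell+1,N-\ell).$$
By (2), $U/I(U)\le\max\{\ell/m,\ U/(1-U)\}/I_\ell$. Finally, since $N-\ell-2\ge m/2$,
$$\mathbb E\Big(\frac U{1-U}\Big)^2=\frac{(\ell+1)(\ell+2)}{(N-\ell-1)(N-\ell-2)}\le\frac{24\ell^2}{m^2}.$$
Combining these bounds proves the claim. ∎

*The polytope.* Let $M=\nu m^{3/2}$. Since $|S_\ell|\le\sqrt\ell\,\|z\|$, we have $|\mu_\ell|/M\le\sqrt\ell/m$. Define
$$\mathcal K_\ell=\operatorname{conv}\Big(\{0\}\cup\Big\{\tfrac1{\sqrt\ell}\big(\mathbf 1_X-\tfrac{\mu_\ell}Me_m\big):X\subset[N],\ |X|=\ell\Big\}\Big),$$
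and let $\mathcal K$ be the Minkowski sum $\sum_\ell\alpha_\ell\mathcal K_\ell$. Take
$$u=\mathbf 1_{[N]}/\sqrt N,\qquad\theta^*=(M-\mathbb Ez_m)\,e_m.$$
Then $0<\|\theta^*\|\le2M$.

*Diameter.* The first $N$ coordinates of a point of $\mathcal K_\ell$ lie in $[0,\ell^{-1/2}]$ and have sum at most $\sqrt\ell$. For $\ell\le\ell'$, two such vectors have inner product at most $\sqrt{\ell/\ell'}$. The symmetric matrix of these bounds has row sums at most $1+2\sum_{j\ge1}2^{-j/2}<6$. As $\sum\alpha_\ell^2=1$, the first $N$ coordinates of any point of $\mathcal K$ form a nonnegative vector of squared norm at most $6$. The last coordinate varies by at most $\sum_\ell\alpha_\ell/m\le1$. Hence $\operatorname{diam}\mathcal K\le\sqrt{13}<4$.

*Sensitivity.* Let
$$Z_\ell=S_\ell-\mu_\ell-\frac{\mu_\ell}M(z_m-\mathbb Ez_m).$$
This variable is centered and log-concave. By (F2), $\operatorname{Var}z_m\le P^{-2}\le I_\ell^{-2}$. So Claim 2 bounds the standard deviation of $Z_\ell$ by $\sqrt{51}\,\ell^{3/2}/(mI_\ell)$.

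Linear minimization over $\mathcal K$ separates over the summands. For the cost $\theta^*+\tau u+z$, the minimizer over $\mathcal K_\ell$ is almost surely a vertex, and it is nonzero exactly when $Z_\ell+\tau\ell/\sqrt N<0$. Every nonzero vertex has inner product $\sqrt{\ell/N}$ with $u$. Thus
$$\langle u,\bar v(\theta^*)-\bar v(\theta^*+\tau u)\rangle=\sum_\ell\alpha_\ell\sqrt{\frac\ell N}\;\mathbb P\Big(-\frac{\tau\ell}{\sqrt N}\le Z_\ell<0\Big).\tag8$$
Put $\tau'=\min\{\tau,1/(2P\sqrt m)\}$. By (F2), the probability in (8) is at least
$$\frac1{16}\min\Big\{\frac19,\ \frac{\tau'mI_\ell}{\sqrt{51\ell N}}\Big\}=\frac{\tau'mI_\ell}{16\sqrt{51\ell N}}.$$
So (8) is at least
$$\frac{\tau'}{115}\sum_\ell\alpha_\ell I_\ell=\frac{\tau'\Gamma}{115}\ge\frac{\tau'J}{575},$$
by (7). Replacing $\mathcal K$ by $\mathcal K/4$ proves the lemma. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Upper bound.* Let $f$ be $R$-Lipschitz. Its mollifications $f_\delta$ and their translates satisfy the hypotheses of Lemma 1. The Hessian of $\theta\mapsto\mathbb Ef_\delta(\theta+z)$ is symmetric, so its operator norm is at most $27JR$. As $\delta\to0$, we have $\nabla f_\delta\to\nabla f$ almost everywhere and boundedly. Hence $\theta\mapsto\mathbb E\nabla f(\theta+z)$ is $27JR$-Lipschitz.

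Translate $\mathcal K$ so that it contains $0$, and take $f(\theta)=\min_{v\in\mathcal K}\langle\theta,v\rangle$. This function is $\operatorname{diam}(\mathcal K)$-Lipschitz, and its gradient is almost everywhere the minimizer. Thus $\Lambda_m(p)\le27J$.

*Lower bound.* For $m\ge12$, apply Lemma 2 with small $\tau$. For $m<12$, take the segment $\mathcal K=[0,e_1]$. Then $\bar v(\theta)=F(-\theta_1)e_1$, so $\Lambda_m(p)\ge P\ge J/3$ by (3). ∎

*Corollary 1.* Let $p$ be a density of total variation at most $V$. By the coarea formula, for almost every $y>0$ the set $\{p>y\}$ is, up to a null set, a union of finitely many disjoint intervals. Their number $N(y)$ satisfies $\int_0^\infty N(y)\,dy\le V/2$.

The identity $p=\int_0^\infty\mathbb 1\{p>y\}\,dy$ expresses $p$ as a mixture of uniform densities on these intervals. An interval of length $w$ has weight $w\,dy$, and its uniform density has $J_m=L_m/w$. So the mean of $J_m$ under the mixture is at most $VL_m/2$.

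Choose such an interval independently for each coordinate, apply Lemma 1 conditionally, and average. The Hessian bound becomes $27RVL_m/2\le14RVL_m$. Mollification finishes the proof as above. ∎

## B Analysis of Algorithm 1

### B.1 Auxiliary Lemmas

*Proof of Lemma 3.* Write $\Lambda=\Lambda_m(p)$ and $\Phi(\theta)=\mathbb E\min_{v\in\mathcal K}\langle\theta+z,v\rangle$. Its gradient $\bar v$ is $\Lambda D$-Lipschitz. For $\hat\theta_t=\zeta\sum_{s<t}g_s$, this gives
$$\zeta\langle g_t,\bar v(\hat\theta_t)\rangle\le\Phi(\hat\theta_{t+1})-\Phi(\hat\theta_t)+\tfrac12\Lambda D\zeta^2G^2.$$
Also, $\Phi(\hat\theta_{T+1})-\Phi(0)\le\langle\hat\theta_{T+1},x\rangle+D\,\mathbb E\|z\|$. Summing over $t$,
$$\sum_t\langle g_t,\bar v(\hat\theta_t)-x\rangle\le\frac{D\nu\sqrt m}\zeta+\tfrac12\Lambda\zeta DG^2T.$$
Let $\theta_t$ be the actual state of the oracle. The piece $\gamma^j_s$ appears in $\hat\theta_t-\theta_t$ for at most $d^j_s-1$ rounds, so $\sum_t\|\hat\theta_t-\theta_t\|\le\zeta G(B-T)$. Replacing $\bar v(\hat\theta_t)$ by $\mathbb Ev_t=\bar v(\theta_t)$ therefore costs at most $\Lambda\zeta DG^2(B-T)$. ∎

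The next lemma is the standard Frank-Wolfe recursion; compare [7, 13].

**Lemma 4.** *Let $\omega_k=\eta_k\prod_{r=k+1}^K(1-\eta_r)$. Then $\sum_k\omega_k=1$ and $\sum_k\omega_k\eta_k\le2A/K$. If $f$ satisfies Assumption 2 and $x_{k+1}=(1-\eta_k)x_k+\eta_kv_k$ with $x_1,v_k\in\mathcal K$, then for all $x\in\mathcal K$,*
$$f(x_{K+1})-f(x)\le\frac{A\beta D^2}K+\sum_k\omega_k\langle\nabla f(x_k),v_k-x\rangle.$$

*Proof.* The weights sum to $1$ because $\eta_1=1$. The sum $\sum_k\omega_k\eta_k$ equals $E_K$, where $E_0=0$ and $E_k=(1-\eta_k)E_{k-1}+\eta_k^2$. For $k\le A$ we have $E_k=1\le2A/k$. For $k>A$, induction and $A\ge2$ give
$$E_k\le\frac{2A(k-A)+A^2}{k(k-1)}\le\frac{2A}k.$$
Smoothness and convexity give
$$f(x_{k+1})-f(x)\le(1-\eta_k)(f(x_k)-f(x))+\eta_k\langle\nabla f(x_k),v_k-x\rangle+\tfrac12\eta_k^2\beta D^2.$$
Unrolling this inequality proves the lemma. ∎

### B.2 Proof of Theorem 2

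**Part (a).** By induction on $k$, the points $x_{t,k}$ depend only on the noise of oracles $1,\dots,k-1$. Conditionally on that noise, oracle $k$ faces fixed linear losses, so Lemma 3 applies. With Lemma 4 and Theorem 1,
$$\mathbb E\mathcal R_T\le\frac{A\beta D^2T}K+\frac{D\nu\sqrt m}\zeta+27J\zeta DG^2B.$$
Substitute $\zeta$ and use $2\sqrt{27}<11$.

**Part (b).** On linear losses $\langle g_t,\cdot\rangle$, all oracles receive the same vectors. Hence
$$\mathbb Ex_t=\bar v(\theta_t),\qquad\theta_t=\zeta\sum_{s\le t-d}g_s.\tag9$$
Let $\mathcal K$ be the product of the polytope of Lemma 2 in dimension $\lceil m/2\rceil$ and the unit ball in dimension $\lfloor m/2\rfloor$. Its diameter is at most $\sqrt5$. Regret scales linearly when $\mathcal K$ is dilated, so it suffices to prove $\mathbb E\mathcal R_T\ge cGm^{1/4}\sqrt{\kappa dT}$. The leader acts separately on the two factors. Put
$$\zeta_0=\frac{\nu m^{1/4}}{G\sqrt{\kappa dT}}.$$

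*Case $\zeta\le\zeta_0$.* We first note that $\mathbb P(|z_1|\ge\nu/8)\ge1/2$. If the standard deviation of $z_1$ is at least $\nu/2$, this follows from the density bound in (F2). Otherwise $|\mathbb Ez_1|\ge\sqrt3\,\nu/2$, and it follows from Chebyshev's inequality.

Take $g_t=Ge$ in every round, where $e$ is the first coordinate vector of the ball. Let $z'$ be the noise on that factor. The leader there is $-w/\|w\|$, with $w=\tau e+z'$ and $0\le\tau\le\zeta G(t-1)$. Its regret in round $t$ is $G(1-w_1/\|w\|)\ge0$.

With probability at least $3/8$, we have $|z'_1|\le2\nu$ and at least half of the other coordinates of $z'$ have absolute value at least $\nu/8$. If also $\tau\le\nu\sqrt m$, then
$$w_1^2\le4m\nu^2,\qquad\sum_{j>1}w_j^2\ge m\nu^2/384,$$
and so $1-w_1/\|w\|\ge c$. Therefore
$$\mathbb E\mathcal R_T\ge cG\min\Big\{T,\frac{\nu\sqrt m}{\zeta_0G}\Big\}=cGm^{1/4}\sqrt{\kappa dT}.$$

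*Case $\zeta>\zeta_0$.* We use losses supported on the polytope factor, with $\theta^*$ and $u$ from Lemma 2. The first $T_0=\lceil\|\theta^*\|/(\zeta G)\rceil$ losses equal $\theta^*/(\zeta T_0)$, and the next $d$ are zero. The hypothesis on $T$ gives
$$T_0\le1+2m^{5/4}\sqrt{\kappa dT}\le1+T/4.$$
Then repeat a cycle of four blocks, each of length $d$, with losses
$$Gu,\qquad0,\qquad-Gu,\qquad0.$$
Since $T\ge24d$, at least $T/(8d)$ complete cycles fit. Any remaining losses are zero.

The losses sum to $\theta^*/\zeta$. So the best fixed point is optimal in each of the first $T_0$ rounds, and has zero total loss on each cycle. By (9), the state is $\theta^*$ throughout each $Gu$ block and $\theta^*+\zeta Gd\,u$ throughout each $-Gu$ block.

By (1), $J_{\lceil m/2\rceil}(p)\ge J/\sqrt2$. The hypothesis on $T$ and (3) give
$$\zeta_0Gd\le\frac1{8Jm}\le\frac1{2P\sqrt m}.$$
By Lemma 2, the expected loss on one cycle is therefore
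$$Gd\,\langle u,\bar v(\theta^*)-\bar v(\theta^*+\zeta Gd\,u)\rangle\ge cJ\zeta_0G^2d^2.$$
Summing over cycles, $\mathbb E\mathcal R_T\ge cJ\zeta_0G^2dT=cGm^{1/4}\sqrt{\kappa dT}$. ∎

## C Analysis of Algorithm 2

Here $C$ denotes constants that depend only on $n$, $\lambda$ and $A$. Write $\bar x_{t,k}=\frac1n\sum_ix^i_{t,k}$, $\nabla^j_{s,k}=\nabla f^j_s(x^j_{s,k})$ and $\nabla^j_{s,0}=0$.

### C.1 Auxiliary Estimates

Since $k/r\le k-r+1$ for $1\le r\le k$,
$$\sum_{r=1}^k\frac{\lambda^{k-r}}r\le\frac1{k(1-\lambda)^2}.\tag{10}$$
For fixed $t$, the disagreement $\delta_k=(\sum_i\|x^i_{t,k}-\bar x_{t,k}\|^2)^{1/2}$ satisfies $\delta_1\le\sqrt nD$ and $\delta_{k+1}\le\lambda\delta_k+\eta_k\sqrt nD$. Also, $\|\bar x_{t,k+1}-\bar x_{t,k}\|\le\eta_kD$. By (10),
$$\|x^i_{t,k}-\bar x_{t,k}\|\le CD/k,\qquad\|x^i_{t,k+1}-x^i_{t,k}\|\le CD/k.\tag{11}$$

Unrolling step 3 gives
$$y^i_{t,k}=\sum_j\ \sum_{s:\,s+d^j_s-1=t}\gamma^{ij}_{s,k},\qquad\gamma^{ij}_{s,k}=\sum_{r=1}^k(W^{k-r+1})_{ij}\,(\nabla^j_{s,r}-\nabla^j_{s,r-1}).$$
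If each matrix entry is replaced by $1/n$, the last sum telescopes to $\nabla^j_{s,k}/n$. Since $|(W^r)_{ij}-1/n|\le\lambda^r$, Assumption 2, (10) and (11) yield
$$\Big\|\gamma^{ij}_{s,k}-\frac1n\nabla f^j_s(\bar x_{s,k})\Big\|\le\frac{\epsilon_k}n,\qquad\epsilon_k=\frac{C(G+\beta D)}k.\tag{12}$$

### C.2 Proof of Theorem 3

By induction on $k$, the vectors $\gamma^{ij}_{s,k}$ depend only on the noise of oracles with index below $k$. Condition on that noise. Oracle $k$ of agent $i$ then receives the fixed pieces $\gamma^{ij}_{s,k}$ with delays $d^j_s$, and these pieces have norm at most $(G+\epsilon_k)/n$. Lemma 3, Theorem 1 and (12) give
$$\mathbb E\sum_t\langle\nabla\bar f_t(\bar x_{t,k}),v^i_{t,k}-x\rangle\le\epsilon_kDT+\frac{D\nu\sqrt m}\zeta+27J\zeta D(G+\epsilon_k)^2B.$$

The averages satisfy $\bar x_{t,k+1}=(1-\eta_k)\bar x_{t,k}+\eta_k\frac1n\sum_iv^i_{t,k}$, so Lemma 4 applies to them. As $1/k\le\eta_k$, that lemma also gives
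$$\sum_k\omega_k\epsilon_k\le\frac{C(G+\beta D)}K,\qquad\sum_k\omega_k(G+\epsilon_k)^2\le G^2+\frac{C(G+\beta D)^2}K.$$
By (11), playing $x^i_{t,K+1}$ in place of $\bar x_{t,K+1}$ costs at most $CGD/K$ per round. Substituting $\zeta$,
$$\mathbb E\mathcal R^i_T\le C(GD+\beta D^2)\frac TK+\Big(2\sqrt{27}+\frac{C(1+\beta D/G)^2}K\Big)DG\sqrt\kappa\,m^{1/4}\sqrt B.$$
With a large enough constant in the hypothesis on $K$, the factor in parentheses is at most $11$.

For the lower bound, give all agents the same linear losses and the same delay $d$. Every oracle then receives the common delayed loss vector, and each $x^i_t$ is a fixed convex combination of oracle predictions. So (9) holds for every agent, and the proof of Theorem 2(b) applies unchanged. ∎
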